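\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}{Definition}[section]
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\begin{document}
\title{Sparse Optimal Codes for\\ Distributed Broadcast on Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed broadcast, users holding different data segments broadcast real linear combinations until everyone knows every segment. This paper asks how many segments a broadcast must combine, on average, when the number of broadcasts is minimum. We bound this number by the edge size of the storage hypergraph alone. If each segment is stored by at most $r$ users, some optimal scheme has average at most $r+2\ln r+2$. For all sufficiently large $r$, the worst case is exactly $r$. With at least $2r$ users, the bound falls to $O(\sqrt r\ln^3 r)$. In our schemes each user combines only its initially stored segments, and among such schemes the last bound is tight up to the logarithmic factor.
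\end{abstract}

\section{Introduction}
Coding shortens the exchange of data among users who each hold part of a file. It also has a price: every segment that enters a broadcast must be read, scaled and added, and its coefficient must be known to the receivers. Among the schemes of minimum length, one would therefore like to find a sparse one.

Cao, Shao, Yang and Dobre \cite{DBQT} describe the storage by a weighted hypergraph, whose edges are the sets of users holding a segment. They prove that their DBQT algorithm minimizes the number of broadcasts on quasi-trees. Its coding matrices are Vandermonde matrices, so each broadcast combines all segments of its phase, and the encoding term in their complexity estimate can be quadratic in the phase size. We ask how much of this density is forced by optimality, on an arbitrary hypergraph. Call the number of segments in a broadcast its \emph{width}. Does a bound on the edge size imply a bound on the average width?

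The minimum number $T$ of broadcasts is well understood. The problem is also known as cooperative data exchange \cite{CDE}, its cut conditions go back to \cite{CN}, and optimal schemes can be computed efficiently \cite{CW,Milo}. The closest result on width is due to Li and Gastpar \cite{LG}: with $W$ segments, there is an optimal scheme whose broadcasts all have width $W-T+1$. A matching argument gives width at most $V-1$ for $V$ users. Neither quantity is bounded in terms of the edge size. Sums of two segments suffice on ordinary graphs, by tree packing \cite{NN}, and on quasi-trees, which appear as minimally connected hypergraphs in \cite{ZC}. We know of no earlier bound in terms of the edge size alone, even for edges of size three.

Other measures of encoding effort have been studied in network coding. The number of nodes that must code is bounded in \cite{LSB}. In \cite{CLL}, superconcentrators provide small encoding circuits, but the transmitted combinations may remain dense.

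Our results, for hypergraphs with edges of size at most $r$, are as follows.
\begin{itemize}
\item Some optimal scheme has average width at most $\min\{2r-1,\,r+2\ln r+2\}$, whatever the number of users and the edge weights (Theorem~\ref{thm:add}).
\item If the users store $N$ segment copies in total, average width $O(\sqrt{N/T}\ln^3(eN/T))$ is attainable. For $V\ge 2r$ this is $O(\sqrt r\ln^3r)$ (Theorem~\ref{thm:sqrt}). The square root is necessary when users combine only their initial segments (Theorem~\ref{thm:lower}).
\item For $r$ above an absolute constant, average width $r$ is always attainable (Theorem~\ref{thm:exact}). For each $r\ge2$, some hypergraph requires it (Theorem~\ref{thm:lower}).
\end{itemize}

The proofs use the transfer matrices of \cite{KM} and rank-one updates, as in matrix completion \cite{HKM}. The nested sets of Section~\ref{sec:raise} are modeled on Edmonds' branching algorithm \cite{Edm}.

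{\it Notations:} We write $[n]=\{1,\dots,n\}$. The submatrix of $\bm G$ with rows $\mc I$ and columns $\mc J$ is $\bm G[\mc I,\mc J]$, and a dot stands for all indices. We identify $v$ with $\{v\}$. All constants in $O(\cdot)$ are absolute.

\section{Problem Formulation}
We use the linear model of \cite{DBQT}.

\textbf{Storage}: There are $W$ linearly independent segments $\bm s_1,\dots,\bm s_W\in\mathbb R^L$, which we identify with their indices. User $v\in[V]$ stores $\mc A_v\subseteq[W]$, and every segment is stored somewhere. The holders of a segment form an edge of the storage hypergraph $\mc H$. We allow edges of size $1$ and $V$. Throughout, $r\ge2$ is an integer upper bound on the edge size. Put
$$\mc A_{\mc X}=\bigcup_{v\in\mc X}\mc A_v,\qquad N=\sum_v|\mc A_v|\le rW.$$

\textbf{Schemes}: In each slot, one user broadcasts a real linear combination of its segments and the earlier broadcasts. Write the $t$-th broadcast as $\sum_iC_{ti}\bm s_i$. User $v$ decodes everything exactly when the columns of $\bm C$ outside $\mc A_v$ are linearly independent. A scheme must achieve this for all users. It is \emph{optimal} if it uses the minimum number $T$ of broadcasts. We assume $T\ge1$ and put
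$$k=W-T.$$

A scheme is \emph{direct} if every broadcast involves only segments initially stored by its sender. Deleting the contribution of earlier broadcasts from each broadcast preserves the row space of $\bm C$. Hence an optimal direct scheme always exists.

\textbf{Width}: The width of a broadcast is the number of nonzero entries in its row of $\bm C$. Let $\omega_{\mc H}$ be the least average width of an optimal direct scheme. Such a scheme is encoded with $O(LT\omega_{\mc H})$ arithmetic operations. If $k=0$, uncoded transmission is optimal and $\omega_{\mc H}=1$, so we assume $k\ge1$.

\section{A Pattern Representation}
This section assigns the broadcasts to senders and shows how one additional nonzero coefficient can help a set of users.

\subsection{Senders}
\begin{lem}\label{lem:send}
There are a set $\mc R$ of $T$ segments and a map $\sigma:\mc R\to[V]$ with $j\in\mc A_{\sigma(j)}$ such that, for each nonempty $\mc X\subseteq[V]$,
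\begin{equation}\label{eq:cut}
|\mc A_{\mc X}\setminus\sigma^{-1}(\mc X)|\ge k.
\end{equation}
Moreover, $\omega_{\mc H}\le V-1$.
\end{lem}
\begin{proof}
Let $\bm C$ belong to an optimal direct scheme. Its rows are independent, since a dependent row could be deleted. A nonzero term in a nonzero $T\times T$ minor matches the rows to a set $\mc R$ of columns. Let $\sigma(j)$ be the sender of the row matched to $j$.

The columns outside $\mc A_{\mc X}$ are independent, and the rows sent by $\mc X$ vanish on them. Thus $T-|\sigma^{-1}(\mc X)|\ge W-|\mc A_{\mc X}|$. Since $\sigma^{-1}(\mc X)\subseteq\mc A_{\mc X}$, this is \eqref{eq:cut}.

For each $v$, match the columns outside $\mc A_v$ to distinct rows along nonzero entries. No row sent by $v$ is used. Replace the entries used by these $V$ matchings with distinct indeterminates, and all other entries with zero. Each row keeps at most $V-1$ entries. Each user keeps a nonzero maximal minor on its missing columns, and generic real values preserve all these minors.
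\end{proof}

Fix $\mc R$ and $\sigma$. We call $\sigma(j)$ the \emph{sender} of $j$, and put $b_v=|\sigma^{-1}(v)|$, so that $\sum_vb_v=T$. The $k$ segments of $\mc B=[W]\setminus\mc R$ are the \emph{base segments}. By \eqref{eq:cut}, $|\mc A_v|\ge k+b_v$. Summing over $v$ gives
\begin{equation}\label{eq:storage}
kV+T\le N\le r(k+T).
\end{equation}

\subsection{Definitions}
\begin{defi}
An \emph{arc} is a pair $(i,j)$ with $j\in\mc R$ and $i\in\mc A_{\sigma(j)}\setminus\{j\}$. A \emph{pattern} is a set $\mc P$ of arcs. It prescribes that, for each $j\in\mc R$, user $\sigma(j)$ broadcasts
\begin{equation}\label{eq:z}
\bm z_j=\bm s_j-\sum_{i:(i,j)\in\mc P}\alpha_{ij}\bm s_i .
\end{equation}
\end{defi}

We treat the $\alpha_{ij}$ as indeterminates and compute ranks over their field of rational functions. Let $\bm F$ be the $W\times W$ matrix with $F_{ji}=\alpha_{ij}$ for $(i,j)\in\mc P$, and zeros elsewhere. Since $\det(\bm I-\bm F)$ has constant term $1$, we may define
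$$\bm G=(\bm I-\bm F)^{-1},\qquad \bm g_i=\bm G[i,\mc B].$$

\begin{defi}
For a nonempty set $\mc X$ of users, let $U_{\mc X}$ be the span of $\{\bm g_i:i\in\mc A_{\mc X}\}$. The \emph{rank} of $\mc X$ is $\rho(\mc X)=\dim U_{\mc X}$. A segment $j\in\mc R\cap\mc A_{\mc X}$ is \emph{open} for $\mc X$ if the column $\bm G[\mc A_{\mc X},j]$ is outside the column space of $\bm G[\mc A_{\mc X},\mc B]$.
\end{defi}

The \emph{deficit} of $\mc P$ is $D(\mc P)=\sum_v(k-\rho(v))$, and $\mc P$ is \emph{complete} if its deficit is zero.

The coding matrix of \eqref{eq:z} is $(\bm I-\bm F)[\mc R,\cdot]$. The columns of $\bm G[\cdot,\mc B]$ form a basis of its kernel. User $v$ decodes when no nonzero kernel vector vanishes on $\mc A_v$, that is, when $\rho(v)=k$. Substituting generic real values, we obtain
\begin{equation}\label{eq:width}
\omega_{\mc H}\le1+|\mc P|/T\quad\text{for every complete }\mc P.
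\end{equation}
For the empty pattern, $\rho(v)=|\mc A_v\cap\mc B|$. Hence
\begin{equation}\label{eq:D0}
D(\emptyset)\le\sum_v\big(|\mc A_v\cap\mc R|-b_v\big)\le(r-1)T.
\end{equation}
Our task is thus to remove the deficit at a cost of about one arc per unit.

\begin{lem}\label{lem:basic}
Let $\mc X$ be a nonempty set of users.
\begin{enumerate}
\item[(a)] Adding arcs never lowers the rank of a submatrix of $\bm G$.
\item[(b)] A segment open for $\mc X$ is open for every superset of $\mc X$. As arcs are added, it stays open for $\mc X$ while $\rho(\mc X)$ is unchanged.
\item[(c)] There is a set $\mc Q_{\mc X}$ of $k-\rho(\mc X)$ segments, open for $\mc X$ and with senders outside $\mc X$, such that for all $\mc Q\subseteq\mc Q_{\mc X}$,
$$\rank\bm G[\mc A_{\mc X},\mc B\cup\mc Q]=\rho(\mc X)+|\mc Q|.$$
\item[(d)] Let $j$ be open for $\mc X$, and let $i\in\mc A_{\sigma(j)}$ satisfy $\bm g_i\notin U_{\mc X}$. Then $(i,j)$ is an arc outside $\mc P$, and adding it raises $\rho(\mc X)$ by one.
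\end{enumerate}
\end{lem}
\begin{proof}
(a) Setting the new indeterminates to zero recovers the old $\bm G$, so nonzero minors stay nonzero.

(b) A column relation on a set of rows also holds on every subset, which gives the first statement. The second follows from (a), applied to $\bm G[\mc A_{\mc X},\mc B\cup\{j\}]$.

(c) Let $\mc J=\mc A_{\mc X}\setminus\sigma^{-1}(\mc X)$. The matrix $\bm G[\mc J,\mc J]$ is the identity at $\alpha=0$. By \eqref{eq:cut}, $\bm G[\mc A_{\mc X},\mc B\cup\mc J]$ therefore has rank at least $k$. Choose $k-\rho(\mc X)$ columns in $\mc J\setminus\mc B$ that are independent modulo the columns in $\mc B$.

(d) We have $i\ne j$ because $\bm g_j\in U_{\mc X}$. Add a new indeterminate $\beta$ to $F_{ji}$. By the Sherman--Morrison formula, $\bm G[\mc A_{\mc X},\mc B]$ becomes
$$\bm G[\mc A_{\mc X},\mc B]+\frac{\beta}{1-\beta G_{ij}}\,\bm G[\mc A_{\mc X},j]\,\bm g_i.$$
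The column of this rank-one update is outside the old column space, and its row is outside the old row space. The rank therefore rises by one. If $(i,j)$ were in $\mc P$, the update would be the substitution $\alpha_{ij}\mapsto\alpha_{ij}+\beta$, which cannot make a zero minor nonzero.
\end{proof}

\subsection{Example}
Let four users store $\{1,3,4\}$, $\{2,3,4\}$, $\{1,3\}$ and $\{2,4\}$. Here $T=k=2$, and we take $\mc B=\{1,2\}$, $\sigma(3)=1$ and $\sigma(4)=2$. The arcs $(1,3)$ and $(2,4)$ give the first two users rank two. Segment $3$ is then open for user $3$, and the arc $(4,3)$ raises that user to rank two. Finally, $(3,4)$ does the same for user $4$. In particular, patterns may contain cycles.

\subsection{Lower bounds}
\begin{thm}\label{thm:lower}
For every $r\ge2$, there are hypergraphs with edges of size at most $r$ of the following kinds.
\begin{enumerate}
\item[(a)] Every optimal scheme, direct or not, has average width at least $r$, and $T$ is arbitrarily large.
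\item[(b)] $\omega_{\mc H}\ge\sqrt r/2\ge\sqrt{N/(8T)}$, and $V$ is arbitrarily large.
\end{enumerate}
\end{thm}
\begin{proof}
(a) We use the exchange familiar from device-to-device caching \cite{JCM}. Take $r+1$ users. For each user $u$, take $qr$ segments stored by everyone except $u$, and divide them into $r$ lots of size $q$, one for each other user. Every user broadcasts $q$ sums, each taking a new segment from each of its $r$ lots. All users decode, so $T\le q(r+1)=W/r$. In any scheme every segment occurs in some broadcast, so the total width is at least $W\ge rT$.

(b) Let $a=\lfloor\sqrt{r-1}\rfloor$, and take $q$ groups, each with $a$ common and $a$ private segments. Let $j$ be a private segment, and $\mc C$ the common segments of its group. Create a user storing $\mc C\cup\{j\}$ and, for each $i\in\mc C$, a \emph{listener} storing $(\mc C\setminus\{i\})\cup\{j\}$. Do this for every $j$, and add a hub storing all common segments. The edges have sizes $a+1$ and $a^2+1$, both at most $r$.

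A listener misses $W-a$ segments. This many broadcasts suffice: send $\bm s_j+\sum_{i\in\mc C}\bm s_i$ for each private $j$, and let the hub send the $a(q-1)$ differences between the common segments of the first group and their counterparts in the other groups. Thus $T=W-a=a(2q-1)$. Consequently, no broadcast of an optimal scheme lies within the storage of a listener.

In an optimal direct scheme, each private $j$ occurs in a broadcast supported in $\mc C\cup\{j\}$. By the last observation, this broadcast involves all of $\mc C$. So $aq>T/2$ broadcasts have width $a+1\ge\sqrt r$. Finally, $N\le rW\le2rT$.
\end{proof}

\section{Sparse Distributed Broadcast}\label{sec:raise}
An arc that raises the rank of a set need not raise the rank of any one user. Algorithm~\ref{alg} limits the number of such arcs by serving only sets from a family chosen in advance.

\subsection{Nested closed sets}
Fix a pattern, a \emph{level} $\ell\in\{0,\dots,k-1\}$, and a set $\mc K$ of users called \emph{terminals}. Put $m=k-\ell$. We call these data \emph{admissible} if
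\begin{itemize}
\item every terminal has rank at least $\ell$, and
\item every non-terminal $u$ of rank at most $\ell$ has an open segment $j_u$ whose sender $\tau(u)$ is a terminal.
\end{itemize}
Put $\tau(v)=v$ for terminals. Let $\rho_0$ denote rank in this initial pattern, and fix the sets $\mc Q_{\mc X}$ of Lemma~\ref{lem:basic}(c) for it.

\begin{defi}
Given a family $\mc L$ of user sets, a nonempty set $\mc Y$ is \emph{closed} if
\begin{enumerate}
\item[(i)] $\rho_0(\mc Y)=\ell$ and $\tau(\mc Y)\subseteq\mc Y$, and
\item[(ii)] $\sigma(\mc Q_{\mc X})\subseteq\mc Y$ whenever $\mc X\in\mc L$ and $\mc X\subseteq\mc Y$.
\end{enumerate}
\end{defi}

Start with $\mc L=\emptyset$, and add an inclusion-minimal closed set to $\mc L$ as long as one exists. A set $\mc X$ is never closed after it has been added, since $\mc Q_{\mc X}$ consists of $m\ge1$ segments with senders outside $\mc X$. So the procedure stops.

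\begin{lem}\label{lem:nested}
The final family satisfies $|\mc L|\le2|\mc K|+T/m$. If all users are terminals and $n$ of them have rank $\ell$, then
\begin{equation}\label{eq:count}
|\mc L|\le n+\min\Big\{n,\ 2\sum_{v:\rho_0(v)=\ell}\min\{1,b_v/m\}\Big\}.
\end{equation}
\end{lem}
\begin{proof}
A nonempty intersection of closed sets is closed. Indeed, it satisfies (ii) and is preserved by $\tau$. It therefore contains a terminal, and its rank is $\ell$.

Suppose $\mc X$ was added before $\mc Y$. Then $\mc Y$ was already closed when $\mc X$ was chosen. By minimality, $\mc X\cap\mc Y$ is empty or equals $\mc X$. Hence $\mc L$ is a forest under inclusion, and
\begin{equation}\label{eq:ring}
\sigma(\mc Q_{\mc X})\subseteq\mc Y\setminus\mc X
\quad\text{for }\mc X\subsetneq\mc Y\text{ in }\mc L.
\end{equation}

The leaves are disjoint and each contains a terminal, so there are at most $|\mc K|$. The members with two or more children are no more numerous than the leaves. If $\mc Y$ has exactly one child $\mc X$, then $\mc Y\setminus\mc X$ contains the senders of $m$ segments. These differences are pairwise disjoint, so there are at most $T/m$ of them. This proves the first bound.

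Now let all users be terminals. The members of $\mc L$ are subsets of the $n$ users of rank $\ell$. There are at most $n$ singletons. The other members form a family $\mc L'$ of size at most $n$, since any two are nested or disjoint.

Consider the forest $\mc L'$. If $\mc Y$ is a leaf of it and $v\in\mc Y$, then $\{v\}$ was not closed when $\mc Y$ was chosen. Thus $\{v\}\in\mc L$, and by \eqref{eq:ring}, $\mc Y$ contains the senders of $m$ segments. So does $\mc Y\setminus\mc X$ whenever $\mc X$ is the only child of $\mc Y$ in $\mc L'$. These leaves and differences are pairwise disjoint, and on each of them $\min\{1,b_v/m\}$ sums to at least $1$. They account for at least half of $\mc L'$, which proves \eqref{eq:count}.
\end{proof}

\begin{algorithm}[t]
\caption{Raising the terminals by one level}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} Admissible $\mc P$, $\ell$ and $\mc K$.
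\State \textbf{Initialization:} Construct $\mc L$.
\State \textbf{Execution:}
\While{some terminal $v$ has rank $\ell$}
\State $\mc Y=\{u:U_u\subseteq U_v\text{ and }U_{\tau(u)}\subseteq U_v\}$
\State Pick $\mc X\in\mc L$ with $\mc X\subseteq\mc Y$ and $\sigma(\mc Q_{\mc X})\not\subseteq\mc Y$
\State Pick $j\in\mc Q_{\mc X}$ with $t=\sigma(j)\notin\mc Y$
\If{$U_t\subseteq U_v$}
\State Add $(i,j_t)$ with $i\in\mc A_{\tau(t)}$ and $\bm g_i\notin U_v$
\EndIf
\If{$\rho(\mc X)=\ell$}
\State Add $(i,j)$ with $i\in\mc A_t$ and $\bm g_i\notin U_{\mc X}$
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\subsection{Adding the arcs}
In Algorithm~\ref{alg}, the vectors, spaces and ranks refer to the current pattern. The objects $\mc L$, $\mc Q_{\mc X}$, $j_u$ and $\tau$ stay fixed.

\begin{lem}\label{lem:raise}
Algorithm~\ref{alg} raises every terminal to rank at least $\ell+1$ using at most $4|\mc K|+2T/m$ arcs. If all users are terminals, it uses at most $|\mc L|$ arcs.
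\end{lem}
\begin{proof}
Consider one iteration. A user $u$ with $U_u\subseteq U_v$ has $\rho_0(u)\le\ell$, so $\tau(u)$ is defined. The set $\mc Y$ contains $v$, is preserved by $\tau$, and satisfies $\ell\le\rho_0(\mc Y)\le\rho(\mc Y)=\ell$. No closed set remains, so $\mc Y$ violates (ii). Thus $\mc X$ and $j$ exist. We have $\rho(\mc X)=\rho_0(\mc X)=\ell$. Hence $U_{\mc X}=U_v$, and $j$ is still open for $\mc X$ by Lemma~\ref{lem:basic}(b).

If $U_t\not\subseteq U_v$, the arc $(i,j)$ exists and raises $\rho(\mc X)$ by Lemma~\ref{lem:basic}(d). This is always the case when $t$ is a terminal.

Otherwise $t$ is a non-terminal with $U_{\tau(t)}\not\subseteq U_v$. The set $\mc X\cup\{t\}$ has had rank $\ell$ from the start, so $j_t$ is open for it. The arc $(i,j_t)$ raises its rank to $\ell+1$. If $\mc X$ still has rank $\ell$, then now $U_t\not\subseteq U_{\mc X}$, and the second arc raises $\rho(\mc X)$.

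In either case, $\mc X$ cannot be picked again. There are at most $|\mc L|$ iterations, and Lemma~\ref{lem:nested} gives the claim.
\end{proof}

\begin{lem}\label{lem:complete}
A pattern of deficit $D$ can be completed by adding at most
$$D+\min\big\{D,\ 2T+2T\ln(1+D/T)\big\}$$
arcs.
\end{lem}
\begin{proof}
Let $\delta_v=k-\rho(v)$ in the given pattern. Run Algorithm~\ref{alg} for $\ell=0,\dots,k-1$, with all users as terminals. User $v$ can have rank $\ell$ at level $\ell$ only if $k-\ell\le\delta_v$. The values of $n$ in \eqref{eq:count} therefore sum to at most $D$. For $b_v>0$,
$$\sum_{m=1}^{\delta_v}\min\{1,b_v/m\}\le b_v+b_v\ln(1+\delta_v/b_v).$$
By concavity of the logarithm, the right sides sum to at most $T+T\ln(1+D/T)$. Summing \eqref{eq:count} over the levels finishes the proof.
\end{proof}

\begin{thm}\label{thm:add}
If every edge has size at most $r$, then
$$\omega_{\mc H}\le\min\{2r-1,\ r+2\ln r+2\}.$$
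\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:complete} to the empty pattern, and use \eqref{eq:width} and \eqref{eq:D0}.
\end{proof}

\section{Sharing Arcs among Users}
So far we have paid about one arc for each unit of deficit. We now arrange for one arc to help several users.

\subsection{A square-root bound}
We first raise a sampled set of terminals well above the common level. Each remaining user then has many helpful arcs, and a greedy choice helps many users at once.

\begin{lem}\label{lem:block}
Let $h\in[k]$ and $\lambda=\ln(ek/h)$. Suppose all users have rank at least $\ell\ge0$, where $m=k-\ell\ge4h$. Then all ranks can be raised to at least $\ell+h$ by adding
$$O\Big(\frac{\lambda h}{m}\Big(hV+\frac{\lambda kT}{h}\Big)\Big)$$
arcs.
\end{lem}
\begin{proof}
Put $p=\min\{1,16\lambda h/m\}$. Note that $p\ge h/m\ge h/k\ge e^{-\lambda}$.

\emph{Choosing the terminals.} Divide $\mc R$ into at most $V+T/h$ bundles, each with one sender and at most $h$ segments. Select each bundle independently with probability $p$, and let $\mc S$ be the union of the selected bundles.

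For a user $u$ of rank below $\ell+2h$, the set $\mc Q_u$ of Lemma~\ref{lem:basic}(c) has size at least $m/2$. Call such a user \emph{poor} if $|\mc Q_u\cap\mc S|<2h$. If $p=1$, nobody is poor. Otherwise $|\mc Q_u\cap\mc S|/h$ is a sum of independent variables in $[0,1]$, with mean $\mu\ge8\lambda\ge8$. By the Chernoff bound, $u$ is poor with probability at most $e^{-\mu/8}\le p$.

Let $\mc K$ consist of the poor users and the senders of $\mc S$. By Markov's inequality, some outcome satisfies
\begin{equation}\label{eq:sample}
|\mc K|\le3p(2V+T/h),\qquad|\mc S|\le3pT.
\end{equation}
Fix it. If a non-terminal $u$ has rank below $\ell+2h$, then $\bm G[\mc A_u,\mc B\cup(\mc Q_u\cap\mc S)]$ has rank at least $\ell+2h$, now and after any addition of arcs. Hence, at all later times, every non-terminal $u$ satisfies
\begin{equation}\label{eq:open}
|\{j\in\mc S:j\text{ is open for }u\}|\ge\ell+2h-\rho(u).
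\end{equation}

\emph{Raising the terminals.} Run Algorithm~\ref{alg} at the levels $\ell'=\ell,\dots,\ell+2h-1$. Each input is admissible by \eqref{eq:open}, and $k-\ell'\ge m/2$. By Lemma~\ref{lem:raise} and \eqref{eq:sample}, the number of arcs added is at most
$$2h\big(4|\mc K|+4T/m\big)=O\big(p(hV+T)\big).$$
For each terminal $t$, now fix a set $\mc I_t\subseteq\mc A_t$ of $\ell+2h\le k$ segments with independent vectors $\bm g_i$. They remain independent as arcs are added.

\emph{Raising the other users.} Call $(i,j)$ a \emph{candidate} if $j\in\mc S$ and $i\in\mc I_{\sigma(j)}$. There are at most $3pkT$ candidates. A user $u$ of rank below $\ell+h$ is a non-terminal, so by \eqref{eq:open} it has at least $h$ open segments $j\in\mc S$. For each of these, at least $h$ members $i$ of $\mc I_{\sigma(j)}$ satisfy $\bm g_i\notin U_u$. By Lemma~\ref{lem:basic}(d), at least $h^2$ candidates raise the rank of $u$.

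Let
$$\Phi=\sum_u\max\{0,\ell+h-\rho(u)\}\le hV.$$
At least $\Phi/h$ users have rank below $\ell+h$. By averaging, while $\Phi>0$ some candidate lowers $\Phi$ by at least $h\Phi/(3pkT)$. After at most $\lceil3\lambda pkT/h\rceil$ such choices, $\Phi\le e^{-\lambda}hV\le phV$. At most $phV$ further arcs bring $\Phi$ to zero.

Since $pkT/h\ge T\ge1$, the total cost is $O(p(hV+\lambda kT/h))$, as required.
\end{proof}

\begin{thm}\label{thm:sqrt}
Every storage hypergraph satisfies
$$\omega_{\mc H}=O\big(\sqrt{N/T}\,\ln^3(eN/T)\big).$$
If every edge has size at most $r$ and $V\ge2r$, then $\omega_{\mc H}=O(\sqrt r\ln^3r)$.
\end{thm}
\begin{proof}
First suppose $k\sqrt{T/N}\ge1$. Put $h=\lceil k\sqrt{T/N}\rceil\le k$. Using $kV\le N$, we have
$$hV\le2\sqrt{NT},\quad \frac{kT}{h}\le\sqrt{NT},\quad\lambda\le\ln\frac{eN}{T}.$$
Starting from the empty pattern, apply Lemma~\ref{lem:block} with $m=k,k-h,\dots$ while $m\ge4h$. The numbers $\lfloor m/h\rfloor$ are distinct integers in $[4,k/h]$, so the ratios $h/m$ sum to at most $\lambda$. These steps add $O(\lambda^3\sqrt{NT})$ arcs. The remaining deficit is at most $4hV$, and Lemma~\ref{lem:complete} removes it with at most $8hV$ arcs.

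Now suppose $k\sqrt{T/N}<1$, so that $kT<\sqrt{NT}$. Take the at most $T$ senders as terminals, and run Algorithm~\ref{alg} for $\ell=0,\dots,k-1$. The inputs are admissible by Lemma~\ref{lem:basic}(c), and at most $6kT$ arcs are added. Each sender $t$ then has a set $\mc I_t\subseteq\mc A_t$ of $k$ segments with independent vectors. While some user has rank below $k$, Lemma~\ref{lem:basic}(c) and (d) supply a new arc $(i,j)$ with $i\in\mc I_{\sigma(j)}$. There are at most $kT$ such arcs, so we reach a complete pattern of size at most $7kT$.

In both cases \eqref{eq:width} gives the first claim. If $V\ge2r$, then \eqref{eq:storage} gives $k\le T$ and $N\le2rT$, which proves the second.
\end{proof}

\subsection{The exact worst case}
Theorem~\ref{thm:sqrt} is strongest when $k/T$ is small. When $k/T$ is large, base segments are plentiful, and we can use them to save the logarithmic term of Theorem~\ref{thm:add} in advance.

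\begin{lem}\label{lem:large}
If $k/T\ge\sqrt r+6\ln r+8$, then $\omega_{\mc H}\le r$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:send}, we may assume $V\ge r+2$. Put $\eta=2+2\ln r$, so that $k\ge(\sqrt r+3\eta+2)T$. By \eqref{eq:storage},
$$V-r\le(r-1)T/k<\sqrt r.$$

Let $\Psi=|\mc P|+D(\mc P)$. Start from the empty pattern, for which $\Psi\le(r-1)T$, and add only arcs that raise the ranks of at least two users. Each lowers $\Psi$ by at least one. We claim that such an arc exists whenever $\Psi>(r-1-\eta)T$.

In that situation $|\mc P|<\eta T$, and so $D(\mc P)>(r-1-2\eta)T$. Each user $u$ has at least $k-\rho(u)$ open segments. Hence some $j\in\mc R$ is open for more than $r-1-2\eta$ users. Let $\mc Z$ consist of $\sigma(j)$ and the users for which $j$ is not open. Then
$$|\mc Z|<V-r+2+2\eta<\sqrt r+2+2\eta.$$

Each user misses at most $T$ segments, and $|\mc Z|T+|\mc P|<k$. So there is a base segment $i$ that is stored by all of $\mc Z$ and is the first entry of no arc in $\mc P$. Column $i$ of $\bm F$ is zero, so column $i$ of $\bm G$ is the $i$-th unit vector. It follows that $\bm g_i\notin U_u$ for every user $u$ who does not store $i$. There are at least $V-r\ge2$ such users. They lie outside $\mc Z$, so $j$ is open for each. By Lemma~\ref{lem:basic}(d), the arc $(i,j)$ raises all their ranks. This proves the claim.

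We therefore reach a pattern with $\Psi\le(r-1-\eta)T$. Its deficit $D$ is at most $(r-1)T$, so Lemma~\ref{lem:complete} completes it with at most $D+\eta T$ further arcs. The result has at most $(r-1)T$ arcs, and \eqref{eq:width} applies.
\end{proof}

\begin{thm}\label{thm:exact}
There is an absolute constant $r_0$ such that, for every $r\ge r_0$, each storage hypergraph with edges of size at most $r$ has an optimal direct scheme of average width at most $r$. The value $r$ cannot be lowered, even if schemes need not be direct.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:large}, we may assume $k/T<\sqrt r+6\ln r+8$. Then $N/T\le r(1+k/T)=O(r^{3/2})$. Theorem~\ref{thm:sqrt} gives $\omega_{\mc H}=O(r^{3/4}\ln^3r)$, which is at most $r$ for all sufficiently large $r$. Sharpness is Theorem~\ref{thm:lower}(a).
\end{proof}

\section{Conclusions}
The edge size $r$ of the storage hypergraph bounds the average number of segments that an optimal broadcast scheme has to combine. The worst case is exactly $r$ for large $r$. For direct schemes with at least $2r$ users, it is $\sqrt r$ up to a factor $O(\ln^3r)$.

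Two questions remain open. Our constant $r_0$ is large and has not been optimized. For $3\le r<r_0$, our explicit bounds place the worst case between $r$ and $\min\{2r-1,r+2\ln r+2\}$, and we do not know whether it equals $r$. Also, our theorems concern the average width. We do not know whether the width of every single broadcast can be bounded by a function of $r$.

\end{document}
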